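\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Um}{U_{-}}
\newcommand{\Xm}{X_{-}}
\newcommand{\Xp}{X_{+}}
\newcommand{\Wm}{W_{-}}
\newcommand{\Sid}{\Sigma_{\mathcal D}}

\title{A Short Proof of the Guarantees of LMI-based\\ Data-Driven Model Predictive Control with Exact Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A predictive controller for an unknown linear system can be computed from noise-free input-state data by solving linear matrix inequalities (LMIs). Nguyen, Friedel and Findeisen showed that, if their LMIs are feasible, the resulting feedback stabilizes every system consistent with the data and, from the given initial state, respects linear constraints and a bound on the infinite-horizon cost. We prove this theorem by evaluating each of three LMIs at one explicit vector. The proof needs no Finsler lemma, S-lemma, Schur complement lemma or ellipsoid containment lemma, and it applies to non-strict LMIs. Their theorem for polytopic systems, with data from each vertex, then follows by convexity. Their theorem for sector-bounded Lur'e systems, with recorded values of the nonlinearity, follows by adding two entries to one vector.
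\end{abstract}

\section{Introduction}

Model predictive control (MPC) treats performance and constraints in one optimization problem. In the scheme of \citet{kothare}, this problem is a semidefinite program that minimizes an upper bound on the infinite-horizon cost over linear feedback gains. \citet{bohm} give such a scheme for Lur'e systems. Both start from a model of the plant.

If only measurements are available, predictions can be based on the fundamental lemma of \citet{willems}, as in \citet{coulson} and \citet{berberich}. The informativity framework of \citet{waarde2020} asks instead for one controller that works for all systems explaining the data. Within this framework, \citet{nguyen} obtained data-driven versions of the two schemes above.

Their proof rewrites the Lyapunov inequality, by Schur complements, as a quadratic matrix inequality in the transposed system matrices. It then checks the three hypotheses of the matrix Finsler lemma of \citet{waarde2021} and returns to an LMI by Schur complements. Constraints are handled by a lemma on ellipsoids from \citet{boyd}. Related later results also pass through such a transposed inequality; see \citet{xie}, \citet{hu}, \citet{sanchez} and \citet{wei}.

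It is known that the hard direction of Finsler's lemma is not needed for sufficiency. In their stabilization theorem, \citet[Theorem~2]{waarde2021} take a Schur complement and then remove the data by multiplying with $[I\ A\ B]$. \citet[Lemma~1]{seuret} apply such a multiplication directly to a block LMI and so avoid the transposed problem. These are the closest earlier arguments that we know, and we take this way of removing the data from them.

In this paper, we give a vector, built from a state and its successor, at which the data-based LMI reads directly as the Lyapunov inequality. Two more vectors deal with the initial state and the constraints. No intermediate matrix inequality is formed and no auxiliary result is used.

Section~\ref{sec:inf} fixes the setting. Section~\ref{sec:nom} proves the main theorem of \citet{nguyen}, and Sections~\ref{sec:lpv} and~\ref{sec:lure} prove its two extensions (Theorems~5, 6 and~7 of the arXiv version). Section~\ref{sec:ex} gives two examples on the scope of the statement, and Section~\ref{sec:con} concludes.

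\section{Data informativity for control design}\label{sec:inf}

Consider the system
\begin{equation}\label{eq:plant}
x(k+1)=Ax(k)+Bu(k),\qquad x(k)\in\R^n,\quad u(k)\in\R^m,
\end{equation}
with unknown $A$ and $B$. A noise-free experiment yields $X=[x^d(0)\ \cdots\ x^d(T)]$ and $\Um=[u^d(0)\ \cdots\ u^d(T-1)]$. Deleting the last column of $X$ gives $\Xm$, and deleting the first gives $\Xp$. The systems that explain the data $\mathcal D=(\Um,X)$ form the set
\[
\Sid=\{(A,B)\mid \Xp=A\Xm+B\Um\}.
\]

\begin{defi}[\citealp{waarde2020}]\label{def:inf}
The data are \emph{informative} for a closed-loop property if a single controller achieves that property for every system that explains them.
\end{defi}

We write $|\cdot|$ for the Euclidean norm and $(y_1,\dots,y_s)$ for a stacked column vector. To \emph{evaluate} an LMI $M\succeq0$ at $y$ means to write down $y^\top My\ge0$.

\section{Nominal LMI-based Data-Driven MPC}\label{sec:nom}

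\begin{assumption}\label{as:con}
The state and input constraints are $c_ix+d_iu\le1$, $i=1,\dots,r$, with given rows $c_i\in\R^{1\times n}$ and $d_i\in\R^{1\times m}$.
\end{assumption}

Throughout, we fix an initial state $x_0$ and weights $Q\succ0$, $R\succ0$, and put
\[
\ell(x,u)=x^\top Qx+u^\top Ru,\qquad J=\sum_{k=0}^\infty \ell(x(k),u(k)).
\]

\begin{defi}\label{def:mpc}
A gain $K$ \emph{guarantees the level} $\alpha$ for a system if, under $u=Kx$,
\begin{enumerate}
\item[(i)] the origin is globally exponentially stable;
\item[(ii)] the trajectory from $x_0$ has cost $J\le\alpha$;
\item[(iii)] the trajectory from $x_0$ satisfies the constraints at all times $k\ge0$.
\end{enumerate}
\end{defi}

The design minimizes the level $\alpha$ subject to LMIs. This is the sense in which the cost is ``optimized'' in the proof of \citet{nguyen}; see also \citet[Remark~1]{xie}. Section~\ref{sec:ex2} shows that their theorem would be false if the word meant minimizing $J$ over all gains that respect the constraints.

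\begin{thm}\label{thm:nom}
Let Assumption~\ref{as:con} hold. Let $N=N^\top\succ0$, $L\in\R^{m\times n}$, $\alpha>0$ and $\eta,\epsilon\ge0$ satisfy
\begin{subequations}\label{eq:lmi}
\begin{gather}
\begin{bmatrix}1&x_0^\top\\ x_0&N\end{bmatrix}\succeq0,\label{eq:init}\\
\begin{bmatrix}
N-\eta I&0&0&0&0\\
0&0&0&N&0\\
0&0&0&L&0\\
0&N&L^\top&N&\Psi^\top\\
0&0&0&\Psi&\alpha I
\end{bmatrix}
+\epsilon
\begin{bmatrix}\Xp\\-\Xm\\-\Um\\0\\0\end{bmatrix}
\begin{bmatrix}\Xp\\-\Xm\\-\Um\\0\\0\end{bmatrix}^\top\succeq0,\label{eq:data}\\
\begin{bmatrix}1&c_iN+d_iL\\ (c_iN+d_iL)^\top&N\end{bmatrix}\succeq0,\qquad i=1,\dots,r,\label{eq:con}
\end{gather}
\end{subequations}
where $\Psi=\left[\begin{smallmatrix}Q^{1/2}N\\ R^{1/2}L\end{smallmatrix}\right]$. Then $K=LN^{-1}$ guarantees the level $\alpha$ for every $(A,B)\in\Sid$. In particular, the data are informative for \textup{(i)--(iii)}.
\end{thm}

\begin{proof}
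Let $(A,B)\in\Sid$ and $V(x)=x^\top N^{-1}x$.

\emph{Step 1: one transition.} For $x\in\R^n$, let $u=Kx$ and $x^+=Ax+Bu$, and put $p=N^{-1}x$ and $q=N^{-1}x^+$. Then $Np=x$, $Lp=u$ and $|\Psi p|^2=\ell(x,u)$. Evaluate \eqref{eq:data} at
\begin{equation}\label{eq:vec}
\bigl(q,\ A^\top q,\ B^\top q,\ -p,\ \Psi p/\alpha\bigr).
\end{equation}
The data term is $\epsilon\,|(\Xp-A\Xm-B\Um)^\top q|^2=0$, which leaves
\begin{equation}\label{eq:expand}
0\le \underbrace{q^\top Nq}_{V(x^+)}-\eta|q|^2
-2\underbrace{q^\top(Ax+Bu)}_{V(x^+)}
+\underbrace{p^\top Np}_{V(x)}
-\frac2\alpha|\Psi p|^2+\frac1\alpha|\Psi p|^2 .
\end{equation}
Since $\eta\ge0$, we obtain
\begin{equation}\label{eq:dec}
V(x^+)\le V(x)-\ell(x,u)/\alpha .
\end{equation}

\emph{Step 2: the trajectory.} As $Q\succ0$, there is $\theta\in(0,1)$ with $\ell(x,u)/\alpha\ge\theta V(x)$ for all $x,u$. Hence $V(x(k))\le(1-\theta)^kV(x(0))$ from any initial state, which gives (i).

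Now let $x(0)=x_0$. Evaluating \eqref{eq:init} at $(1,-N^{-1}x_0)$ gives $V(x_0)\le1$. Summing \eqref{eq:dec} therefore gives $J\le\alpha V(x_0)\le\alpha$, which is (ii). Evaluating \eqref{eq:con} at $(1,-N^{-1}x(k))$ gives
\[
2\bigl(c_ix(k)+d_iu(k)\bigr)\le1+V(x(k))\le1+V(x_0)\le2,
\]
which is (iii).
\end{proof}

\begin{remark}\label{rem:strength}
\citet{nguyen} minimize $\alpha$ subject to the strict versions of \eqref{eq:lmi}, with $\eta,\epsilon>0$. They also impose $\left[\begin{smallmatrix}N&\Psi^\top\\ \Psi&\alpha I\end{smallmatrix}\right]\succ0$, which is redundant because this is a principal submatrix in \eqref{eq:data}. Theorem~\ref{thm:nom} thus applies to every feasible point of their problem. There $V(x_0)<1$, so $J<\alpha$. We claim no novelty for the non-strict form: \citet[Lemma~2]{sanchez} state stability and the cost bound for \eqref{eq:data} with $\eta=0$, arguing through Finsler's lemma.
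\end{remark}

\begin{remark}
The vector \eqref{eq:vec} is found as follows. The data term vanishes at every vector $(v,A^\top v,B^\top v,-p,s)$. For $\eta=0$, the rest is $v^\top Nv-2v^\top x^++V(x)-2s^\top\Psi p+\alpha|s|^2$, which is smallest at $v=q$ and $s=\Psi p/\alpha$. This is the classical minimization behind the Schur complement \citep{boyd}. The proof needs only the value at this point, not its minimality.
\end{remark}

\begin{remark}
The shortest proof that we can assemble from the earlier works first reduces \eqref{eq:data} to the model-based LMI of \citet{kothare}, by a congruence as in \citet{seuret}. It then takes a Schur complement and a second congruence to reach \eqref{eq:dec}. Two more Schur complements and the ellipsoid lemma handle \eqref{eq:init} and \eqref{eq:con}. The three evaluations above replace all of these steps. The deduction of stability and the cost bound from \eqref{eq:dec} is the standard one.
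\end{remark}

\section{Robust Data-Driven MPC for linear parameter-varying systems}\label{sec:lpv}

We now let the system matrices vary arbitrarily in time within a polytope,
\begin{equation}\label{eq:lpv}
x(k+1)=\sum_{j=1}^{\zeta}\lambda_j(k)\bigl(A_jx(k)+B_ju(k)\bigr),\qquad
\lambda_j(k)\ge0,\quad\sum_{j=1}^\zeta\lambda_j(k)=1 .
\end{equation}

\begin{assumption}\label{as:vert}
For each unknown vertex $(A_j,B_j)$, a noise-free data set $\mathcal D^{(j)}$ generated by that vertex is available.
\end{assumption}

\begin{thm}\label{thm:lpv}
Let Assumptions~\ref{as:con} and~\ref{as:vert} hold. Let $N=N^\top\succ0$, $L$, $\alpha>0$ and $\eta,\epsilon\ge0$ satisfy \eqref{eq:init}, \eqref{eq:con}, and \eqref{eq:data} for each $\mathcal D^{(j)}$. Then $K=LN^{-1}$ guarantees the level $\alpha$ for \eqref{eq:lpv}, for all $(A_j,B_j)\in\Sigma_{\mathcal D^{(j)}}$ and all weight sequences $\lambda_j(k)$.
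\end{thm}

\begin{proof}
By Step~1, \eqref{eq:dec} holds for each of the points $x^+=A_jx+B_jKx$. Since $V$ is convex, it holds for their convex combinations. Step~2 uses the dynamics only through \eqref{eq:dec}, so it applies unchanged.
\end{proof}

\section{Robust Data-Driven MPC for uncertain Lur'e-type systems}\label{sec:lure}

Consider
\begin{equation}\label{eq:lure}
x(k+1)=Ax(k)+Bu(k)+E\gamma(Hx(k)),
\end{equation}
where $H\in\R^{1\times n}$ is known and $A$, $B$, $E$ and $\gamma:\R\to\R$ are unknown. For a known $\beta\ge0$, the nonlinearity satisfies
\begin{equation}\label{eq:sector}
\gamma(z)\bigl(\beta z-\gamma(z)\bigr)\ge0\qquad\text{for all }z\in\R .
\end{equation}
The experiment also records the row $\Wm=[\gamma(Hx^d(0))\ \cdots\ \gamma(Hx^d(T-1))]$, and we set
\[
\Sigma_{\mathcal{DW}}=\{(A,B,E)\mid \Xp=A\Xm+B\Um+E\Wm\}.
\]

\begin{thm}\label{thm:lure}
Let Assumption~\ref{as:con} hold. Let $N=N^\top\succ0$, $L$, $\alpha>0$ and $\eta,\epsilon\ge0$ satisfy \eqref{eq:init}, \eqref{eq:con} and
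{\small
\begin{equation}\label{eq:lurelmi}
\begin{bmatrix}
N-\eta I&0&0&0&0&0&0\\
0&0&0&0&0&N&0\\
0&0&0&0&0&L&0\\
0&0&0&0&\alpha&0&0\\
0&0&0&\alpha&\alpha&-\frac\beta2HN&0\\
0&N&L^\top&0&-\frac\beta2NH^\top&N&\Psi^\top\\
0&0&0&0&0&\Psi&\alpha I
\end{bmatrix}
+\epsilon
\begin{bmatrix}\Xp\\-\Xm\\-\Um\\-\Wm\\0\\0\\0\end{bmatrix}
\begin{bmatrix}\Xp\\-\Xm\\-\Um\\-\Wm\\0\\0\\0\end{bmatrix}^\top\succeq0 .
\end{equation}}%
Then $K=LN^{-1}$ guarantees the level $\alpha$ for \eqref{eq:lure}, for all $(A,B,E)\in\Sigma_{\mathcal{DW}}$ and all $\gamma$ satisfying \eqref{eq:sector}.
\end{thm}

\begin{proof}
For $x\in\R^n$, let $u=Kx$, $w=\gamma(Hx)$ and $x^+=Ax+Bu+Ew$. Define $V$, $p=N^{-1}x$ and $q=N^{-1}x^+$ as before, and evaluate \eqref{eq:lurelmi} at
\[
\bigl(q,\ A^\top q,\ B^\top q,\ E^\top q,\ -w/\alpha,\ -p,\ \Psi p/\alpha\bigr).
\]
The data term again vanishes, and we get
\begin{align*}
0&\le q^\top Nq-\eta|q|^2-2q^\top(Ax+Bu+Ew)+\frac{w^2-\beta wHx}{\alpha}+p^\top Np-\frac{|\Psi p|^2}{\alpha}\\
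&=V(x)-V(x^+)-\frac{\ell(x,u)}{\alpha}-\eta|q|^2-\frac{w(\beta Hx-w)}{\alpha}.
\end{align*}
By \eqref{eq:sector}, $w(\beta Hx-w)\ge0$. Hence \eqref{eq:dec} holds, and Step~2 completes the proof.
\end{proof}

As in Remark~\ref{rem:strength}, every feasible point of the polytopic or Lur'e problem of \citet{nguyen} satisfies the LMIs of Theorem~\ref{thm:lpv} or Theorem~\ref{thm:lure}, respectively.

\section{Numerical Examples}\label{sec:ex}

The proofs above do not depend on this section. In both examples, $F(y)$ denotes the quadratic form of the left-hand side of \eqref{eq:data} at $y=(y_1,\dots,y_5)$.

\subsection{Data that do not identify the system}

If \eqref{eq:data} is strict, its second and third block rows and columns show that $\left[\begin{smallmatrix}\Xm\\ \Um\end{smallmatrix}\right]$ has full row rank. The set $\Sid$ is then a single system. Theorem~\ref{thm:nom} is not limited to this case.

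Take $n=m=1$, $X=[1\ \ 0]$ and $\Um=-1$, so that $\Sid$ is the line $A=B$. Let $Q=R=x_0=1$ and impose $|u|\le1$. The choice $N=1$, $L=-1$, $\alpha=4$, $\eta=1$, $\epsilon=2$ satisfies \eqref{eq:init} and \eqref{eq:con}, and
\[
F(y)=2\bigl(y_2-y_3+\tfrac12y_4\bigr)^2+4\bigl|y_5+\tfrac14\Psi y_4\bigr|^2\ge0 .
\]
So $K=-1$ guarantees the level $4$ on the whole line.

\subsection{The cost bound and the cost}\label{sec:ex2}

Here the strict LMIs are feasible, yet no gain minimizes $J$ under the constraints. Let $e_1,e_2$ be the standard basis of $\R^2$, and take
\[
X=[\,0\ \ e_1\ \ 0\ \ e_2\ \ 0\,],\qquad \Um=[\,e_1\ \ {-e_1}\ \ e_2\ \ {-e_2}\,].
\]
These data force $A=B=I$. Let $Q=R=I$ and $x_0=e_1$, with the single constraint $-2e_1^\top u\le1$. Choose $N=2I$, $L=-\frac12I$, $\alpha=17$, $\eta=\frac12$ and $\epsilon=50$. The matrices in \eqref{eq:init} and \eqref{eq:con} both equal $\left[\begin{smallmatrix}1&e_1^\top\\ e_1&2I\end{smallmatrix}\right]\succ0$, and
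\begin{align*}
F(y)={}&\tfrac32|y_1+y_4|^2+50\bigl|y_3-y_1+\tfrac3{100}y_4\bigr|^2+50\bigl|y_2-y_3+\tfrac1{25}y_4\bigr|^2\\
&+17\bigl|y_5+\tfrac1{17}\Psi y_4\bigr|^2+\tfrac18|y_4|^2
\end{align*}
is positive definite. So the problem of \citet{nguyen} is feasible.

With $\varphi=(1+\sqrt5)/2$, we have $|x|^2+|u|^2=\varphi|x|^2-\varphi|x+u|^2+|x+\varphi u|^2$. A trajectory of finite cost tends to zero. If it starts at $e_1$ and respects the constraint, summation gives
\[
J=\varphi+\sum_{k=0}^\infty|x(k)+\varphi u(k)|^2\ \ge\ J_*:=\varphi+(1-\varphi/2)^2 .
\]
Equality requires $u(0)=-e_1/2$, hence $x(1)=e_1/2$, and also $u(1)=-x(1)/\varphi$. A gain attaining $J_*$ would need both $Ke_1=-e_1/2$ and $Ke_1=-e_1/\varphi$, which is impossible.

However, for $\delta\neq0$ put $v=e_1/2+\delta e_2$, and define $K_\delta$ by $K_\delta e_1=v-e_1$ and $K_\delta v=-v/\varphi$. Then $I+K_\delta$ has eigenvalues $0$ and $1-1/\varphi$, and $x(k)=(1-1/\varphi)^{k-1}v$ for $k\ge1$. This gain is stabilizing, respects the constraint and has cost $J_*+\varphi^2\delta^2$. Thus $J_*$ is the infimum of $J$ over such gains, and it is not attained.

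\section{Conclusions and Outlook}\label{sec:con}

For exact data and feasible LMIs, the stability, cost and constraint guarantees of \citet{nguyen} follow from three evaluations of quadratic forms. The same argument covers their polytopic and Lur'e designs. The data enter only through one term, which vanishes at the chosen vector. It would suffice for that term to be nonpositive, so the method may also shorten the sufficiency proofs of LMI designs for noisy data.

\end{document}
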